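# Truncation and Normalization Via Post-Processing of a Single Private Response

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy query response can be kept inside a publicly known range in two ways. Boundary-snapping acts on the published response alone and costs no privacy. Truncating and normalizing the noise distribution avoids piling up probability on the boundary, but the normalization factor depends on the true response. That operation is therefore left to the data custodian and needs its own privacy analysis.

We ask whether normalization needs the data at all. At the scales in use, the truncated and normalized Laplace mechanism on an interval cannot be generated from an ordinary Laplace release. For logistic noise, however, truncation and normalization is exactly snapping to a random boundary, so it is free under every privacy definition closed under post-processing. For ranges with gaps, we characterize all noise distributions whose truncations can be generated from one Laplace release, and all that can be generated from one logistic release. We find the optimal symmetric ones in both cases. The main step is a general result: one logistic release of a statistic suffices to sample exactly from any exponential mechanism with Lipschitz scores in that statistic, once the scores are averaged over the noise.

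## 1 Introduction

Many numeric queries have a valid range that everyone knows. It may be a half-line or an interval, or it may have gaps, as when an event can only occur during opening hours. Additive noise ignores this information.

Croft, Sack and Shi [4] compare two remedies. The first snaps an invalid response to the nearest valid value. The second, which they advocate, truncates the Laplace density to the valid range and normalizes it. They show that the normalization factor leaks information about the true response, and they compensate with a larger scale. For sensitivity $\Delta$ and privacy parameter $\epsilon$, the scale $2\Delta/\epsilon$ suffices for every configuration of constraints.

The remedies also differ in who can apply them. Anyone can snap a published response, for any number of ranges, with no further privacy loss. Normalization appears to require a new query for each range. We ask whether this is so:

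> Given only a published noisy response, can an analyst produce an exact sample from a truncated and normalized distribution located at the unknown true response?

When this is possible, the normalization leaks nothing beyond what was already published. The custodian need not know the range, and one release serves all analysts.

### 1.1 Contributions

Scales below are in units of $\Delta/\epsilon$.

- We find the exact scale at which the truncated and normalized Laplace mechanism on an interval becomes a post-processing of the Laplace mechanism. It is $\sqrt6$ on a half-line and is unbounded over short intervals (Theorem 1).
- We show that truncating and normalizing logistic noise on an interval equals snapping to random boundaries, with no change of scale. No other noise has this property (Theorem 2).
- We characterize the noise distributions that can be generated on every range from a Laplace release, and give a simple sampling rule. One optimal choice is within a pointwise factor $4/3$ of the scale-2 mechanism of [4] (Theorem 3).
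- We show that every exponential mechanism with logistically smoothed Lipschitz scores is a post-processing of one logistic release (Theorem 4). Hyperbolic secant noise is the best symmetric noise obtainable on every range from that release (Theorem 5). Conversely, the logistic release is the least informative additive release that provides it (Theorem 6).

## 2 Literature Review

The Laplace mechanism is due to Dwork et al. [5], and Liu [12] studied its snapped and normalized versions. Holohan et al. [10] calibrated the normalized version on an interval, while [4] treats ranges with gaps. The factor of two for arbitrary ranges is that of the exponential mechanism [15]. It also appears when a mechanism is conditioned on public invariants [8].

For truncated Gaussian noise, Chen and Hale [3] give a pure privacy calibration. Hu et al. [11] show that truncation to an interval does not increase its Rényi divergences, while noting that it is not a post-processing. These works bound particular measures of privacy loss for a mechanism that reads the true response. Our results remove the need to read it, and so control all such measures at once.

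Post-processing is Blackwell's order on experiments [2]. The closest earlier question that we know of is that of Bayarri and DeGroot [1], who compare selected and unrestricted samples in standard statistical families. A one-sided example is also known: a Gumbel variable truncated from above can be generated by transforming an untruncated one (see [14]). The identity behind Theorem 2 is classical, and related characterizations of the logistic law appear in [6].

Gupte and Sundararajan [9] characterize the mechanisms derivable from the geometric mechanism by a three-term inequality. Its continuous form is fact (T2) below. Lou, Bresler and Pananjady [13] combine this inversion with rejection sampling to transform Laplace observations approximately into other location models. Section 4.3 rests on classical facts about analytic functions with positive real part, which are also the basis of the theory of complete Bernstein functions [17].

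## 3 Preliminaries for Derived Mechanisms

**Definition 1.** Let $P_\mu$ be the output distribution of a mechanism when the true response is $\mu$. The mechanism is **$\epsilon$-differentially private** if $P_\mu(A)\le e^\epsilon P_{\mu'}(A)$ for all events $A$ and all valid responses with $|\mu-\mu'|\le\Delta$.

From now on, responses are measured in units of $\Delta/\epsilon$.

**Definition 2.** **Laplace noise** $\Lambda$ has density $e^{-|x|}/2$. **Logistic noise** $L$ has distribution function and density
$$G(x)=\frac1{1+e^{-x}},\qquad g(x)=\frac1{4\cosh^2(x/2)}.$$

Both log-densities are 1-Lipschitz, so $\mu+\Lambda$ and $\mu+L$ are $\epsilon$-differentially private. Table 1 lists our notation.

**Table 1: Definitions of variables**

| Variable | Meaning |
|---|---|
| $\mu$ | The true response |
| $K$ | The valid range |
| $Y=\mu+N$ | The published response, with source noise $N$ |
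| $f=e^{-V}$ | The noise density to be truncated and normalized |
| $p_\mu,\ P_\mu$ | The truncated and normalized density and distribution |
| $T(y,\cdot)$ | The analyst's output distribution on seeing $Y=y$ |
| $S$ | The complex strip $-\pi<\operatorname{Im}z<\pi$ |

### 3.1 Ranges and Normalization

A **range** is a finite union of closed intervals of positive length, bounded or not. This includes $\mathbb R$ and the three constraint classes of [4]. Throughout, $f$ is a positive continuous density, often written up to a constant factor. Its truncated and normalized version is
$$p_\mu(x)=\frac{f(x-\mu)}{Z(\mu)}\quad(x\in K),\qquad Z(\mu)=\int_Kf(x-\mu)\,dx. \tag{1}$$

We keep the scale fixed. Laplace scales that vary with $\mu$ are proposed for a half-line in [4]. Two different scales have an unbounded likelihood ratio in the tail, so no $\epsilon$-differentially private release can generate that variant.

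For symmetric densities, we say that $f^*$ **dominates** $f$ if $f/f^*$ is nondecreasing on $[0,\infty)$. Under (1), the error $t=|x-\mu|$ has density proportional to $f(t)\,(1_K(\mu+t)+1_K(\mu-t))$. Domination therefore gives a stochastically smaller error for every range and every true response.

### 3.2 Derivability

**Definition 3.** Let $N$ be a noise variable with a density. The noise $f$ is **derivable on $K$ from $N$** if there is a Markov kernel $T$ such that
$$\mathbb E\,T(\mu+N,A)=P_\mu(A)\qquad\text{for all }\mu\in K\text{ and all Borel }A.$$
It is **universally derivable** if this holds for every range.

The kernel may depend on $K$ but not on $\mu$. Any number of responses derived from the same $Y$ jointly retain the privacy guarantee of $Y$. They are dependent, and each has law (1) provided that its range was chosen independently of $Y$.

### 3.3 Tests

A **test** of $N$ is a function $P(\mu)=\mathbb E\,\varphi(\mu+N)$ on $\mathbb R$, where $\varphi:\mathbb R\to[0,1]$ is measurable. Under Definition 3, $\mu\mapsto P_\mu(A)$ agrees on $K$ with a test. We use three standard facts.

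- **(T1)** Tests are continuous. By weak* compactness in $L^\infty$, every sequence of tests has a subsequence converging pointwise to a test.
- **(T2)** The Laplace density is the fundamental solution of $1-d^2/d\mu^2$. Hence tests of $\Lambda$ satisfy $P''\le P$ as distributions. Also, $P(\mu)=\mathbb E\,(P-P'')(\mu+\Lambda)$ whenever $P,P',P''$ are bounded.
- **(T3)** Tests of $L$ extend analytically to $S$, since $g$ is analytic there and decays exponentially on closed substrips.

Since $g-g''=6g^2\ge0$, (T2) gives the classical fact that $L$ is distributed as $\Lambda$ plus independent noise. Anything derivable from $L$ is thus derivable from $\Lambda$.

Gaps allow a range to imitate any finite weighted set.

**Lemma 1.** *Let $f$ be universally derivable from $N$. For distinct $x_1,\dots,x_k$ and positive $w_1,\dots,w_k$, the function*
$$Q(\mu)=\frac{w_1f(x_1-\mu)}{\sum_iw_if(x_i-\mu)}$$
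*is a test of $N$.*

*Proof.* Enumerate the rationals as $r_1,r_2,\dots$. Let $K_j$ be the union of the intervals $[x_i,x_i+w_i\delta]$ for $i\le k$ and $[r_l,r_l+\delta^2]$ for $l\le j$. Put $A=[x_1,x_1+w_1\delta]$. For small enough $\delta$, continuity of $f$ gives $|P_{r_l}(A)-Q(r_l)|\le1/j$ for all $l\le j$.

Since these $r_l$ lie in $K_j$, some test is within $1/j$ of $Q$ at $r_1,\dots,r_j$. By (T1), some test equals $Q$ on the rationals, and hence everywhere. ∎

### 3.4 Motivating Example

Take Laplace noise of scale $\sigma$ on $K=[0,\infty)$. For $\mu>\delta$, the probability of the event $[0,\delta]$ is
$$P(\mu)=\frac{e^{\delta/\sigma}-1}{2e^{\mu/\sigma}-1}.$$
As $\delta$ and $\mu$ tend to zero, $P''/P$ tends to $6/\sigma^2$. At $\sigma=2$ this violates (T2). So the mechanism is $\epsilon$-differentially private, yet no analyst can generate it from the Laplace mechanism with the same $\epsilon$.

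## 4 Constraint Configurations

We begin with ranges consisting of one interval and then allow gaps. Full proofs of Lemmas 2, 5 and 6 are in the appendix.

### 4.1 Single Span of Valid Responses

**Theorem 1.** *Let $K$ be an interval of length $D$, where $D=\infty$ denotes a half-line. Laplace noise of scale $\sigma$ is derivable on $K$ from $\Lambda$ if and only if*
$$\sigma^2\ge4+\frac2{1-e^{-D/\sigma}}. \tag{2}$$

*Proof.* Take $K=[0,D]$ and $\lambda=1/\sigma$. On $K$,
$$Z(\mu)=\int_Ke^{-\lambda|x-\mu|}dx=\frac{2-e^{-\lambda\mu}-e^{-\lambda(D-\mu)}}{\lambda}.$$
Put $u=Z'/Z$. Then $Z\ge Z(0)$ and $|u|\le u(0)=\lambda$.

For $A\subseteq K$, the same integral over $A$ satisfies $Z_A''=\lambda^2Z_A-2\lambda1_A$ almost everywhere. Differentiating $P=Z_A/Z$ gives
$$P'(\mu)=\int_A\big(\lambda\operatorname{sgn}(x-\mu)-u\big)\,p_\mu(x)\,dx,$$
$$(P-P'')(\mu)=\frac{2\lambda}{Z(\mu)}1_A(\mu)+\int_A\big(1-R(x,\mu)\big)\,p_\mu(x)\,dx, \tag{3}$$
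where $R=2u^2-2\lambda u\operatorname{sgn}(x-\mu)+2\lambda/Z$. The supremum of $R$ is $4\lambda^2+2\lambda/Z(0)$, approached when $x<\mu$ and $\mu\to0$. Thus (2) says exactly that $\sup R\le1$.

If (2) fails, take $A=[0,\delta]$ with $\delta$ small. Then $P''>P$ on $(\delta,2\delta)$, contrary to (T2).

If (2) holds, then $\lambda<1/2$ and so $|P'|\le P$. Define $T(y,A)$ as the right side of (3) at $\mu=y$ when $0<y<D$. Set it to $(P-P')(0)$ when $y\le0$, and to $(P+P')(D)$ when $y\ge D$. Each is a nonnegative measure in $A$, of total mass one because $P\equiv1$ for $A=K$. For $\mu\in K$, integration by parts gives
$$P(\mu)=\frac{e^{-\mu}}2(P-P')(0)+\int_0^D\frac{e^{-|y-\mu|}}2(P-P'')(y)\,dy+\frac{e^{\mu-D}}2(P+P')(D),$$
with the last term absent if $D=\infty$. The right side is $\mathbb E\,T(\mu+\Lambda,A)$. ∎

Condition (2) forces $\sigma\ge\sqrt6$ and $\sigma>2/D$, so no single scale serves all intervals. A change of shape removes the difficulty.

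Call a rule **random snapping** if it outputs $\max\{A,\min\{Y,B\}\}$, where the boundaries $(A,B)$ are independent of $Y$ and may be infinite.

**Theorem 2.** *Let $K=[a,b]$ and $Y=\mu+L$. Let $E_1,E_2$ be independent standard exponential variables, independent of $Y$, with $E_1$ conditioned to be at most $b-a$. Then*
$$\max\{a+E_1,\ \min\{Y,\ b-E_2\}\}$$
*has exactly the law of $\mu+L$ truncated to $K$ and normalized. This holds for every $\mu$, and $a,b$ may be infinite.*

*Conversely, if $f$ is derivable on $[0,\infty)$ from some $N$ by random snapping, then $N$ has density $f$, and $f$ is logistic up to location and scale.*

*Proof.* For $s\le t$,
$$G(t)-G(s)=G(t)\,(1-G(s))\,(1-e^{s-t}). \tag{4}$$
Let $x\in K$. By (4),
$$\Pr(\min\{Y,b-E_2\}\le x)=1-(1-G(x-\mu))(1-e^{x-b})=\frac{G(x-\mu)}{G(b-\mu)}.$$
The output is therefore at most $x$ with probability
$$\frac{1-e^{a-x}}{1-e^{a-b}}\cdot\frac{G(x-\mu)}{G(b-\mu)}=\frac{G(x-\mu)-G(a-\mu)}{G(b-\mu)-G(a-\mu)},$$
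again by (4). This is the required distribution function.

For the converse, the output is finite and tends to infinity in probability as $\mu\to\infty$. Hence $A<\infty$ and $B=\infty$ almost surely. Let $H$, $\Psi$ and $\Phi$ be the distribution functions of $A$, $N$ and $f$. For $x,\mu\ge0$,
$$H(x)\,\Psi(x-\mu)=\frac{\Phi(x-\mu)-\Phi(-\mu)}{1-\Phi(-\mu)}.$$
Letting $\mu\to\infty$ with $x-\mu$ fixed gives $\Psi=\Phi$. In terms of the odds $O=\Phi/(1-\Phi)$, the equation becomes
$$O(-\mu)/O(x-\mu)=1-H(x).$$
Differentiating its logarithm in $\mu$ gives $(\log O)'(x-\mu)=(\log O)'(-\mu)$ for all $x,\mu>0$. Thus $\log O$ is affine, which defines a logistic law. ∎

Truncated logistic noise therefore keeps every pure, approximate, Rényi and hypothesis-testing guarantee of the untruncated noise.

### 4.2 Arbitrary Constraints with a Laplace Source

Once gaps are allowed, no noise that gives pure differential privacy can be its own source. To see this, put
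$$a=\sup_t\frac{f(t+1)}{f(t)},\qquad b=\sup_t\frac{f(t)}{f(t+1)}.$$
Both are finite and exceed one. Every test of this noise satisfies $P(-1)\le aP(0)$. Lemma 1, with $k=2$ and $w_1\to0$, would give the same bound for $\mu\mapsto f(x_1-\mu)/f(x_2-\mu)$. Taking suprema would give $ab\le a$, which is false.

The source and target must therefore differ. For a Laplace source, the exact requirement is that $V=-\log f$ has a Lipschitz derivative and
$$\big(V'(x)-V'(x')\big)^2+\big|V''(x)-V''(x')\big|\le1\quad\text{for almost all }(x,x'). \tag{5}$$

**Lemma 2.** *If $f$ is universally derivable from $\Lambda$, then (5) holds.*

*Proof outline.* By Lemma 1 and (T2), every ratio $r$ of two translates of $f$ satisfies $r''\le r$. Applying this to $r$ and $1/r$ gives (5). ∎

**Lemma 3.** *Suppose that (5) holds. The following rule derives $f$ from $\Lambda$ on any range. Given $Y=y$:*

1. *Draw $x_0,x_1,x_2$ independently from $p_y$. Put $s_i=V'(x_i-y)$ and $c_i=V''(x_i-y)$.*
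2. *Put $W=1-(s_0-s_1)^2+c_0-c_1+(s_1-s_2)^2$.*
3. *Output $x_0$ with probability $W/3$, and otherwise repeat.*

*The expected number of rounds is three.*

*Proof.* Condition (5) gives $0\le W\le3$ almost surely. The $x_i$ are exchangeable, so $\mathbb EW=1$. The output therefore has density $p_y(x)\,\mathbb E[W\mid x_0=x]$.

By (5), $V'$ and $V''$ are bounded, so we may differentiate (1) twice. Let $m$ and $v$ be the mean and variance of $s_1$, and write $s_0,c_0$ for their values at $x_0=x$. Then $\partial_y\log p_y(x)=s_0-m$ and $\partial_ym=v-\mathbb Ec_1$. It follows that
$$\frac{\partial_y^2p_y(x)}{p_y(x)}=(s_0-m)^2-c_0+\mathbb Ec_1-v=1-\mathbb E[W\mid x_0=x].$$
The output density is thus $p_y-\partial_y^2p_y$. For each event $A$, the function $y\mapsto P_y(A)$ has two bounded derivatives, and (T2) completes the proof. ∎

The rule samples only at the public location $y$ and never evaluates a normalization factor.

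For $0<\alpha\le1/2$, define a symmetric density $f_\alpha=e^{-V_\alpha}$ by
$$V_\alpha'(x)=\min\{\alpha,\ \tanh(x+\operatorname{artanh}\alpha)-\alpha\}\qquad(x\ge0).$$
This is a Laplace density of scale $1/\alpha$ with its peak rounded.

**Theorem 3.** *A noise density is universally derivable from $\Lambda$ if and only if it satisfies (5). Every $f_\alpha$ satisfies (5), and every symmetric density satisfying (5) is dominated by some $f_\alpha$.*

*Proof.* The equivalence is Lemmas 2 and 3. We have $|V_\alpha'|\le\alpha$ and $0\le V_\alpha''\le1-(\alpha+|V_\alpha'|)^2$. Hence
$$(V_\alpha'(x)-V_\alpha'(x'))^2+V_\alpha''(x)-V_\alpha''(x')\le1,$$
and exchanging $x$ and $x'$ gives (5).

Now let $f$ be symmetric and satisfy (5). Put $\psi=V'$ and $\alpha=\sup|\psi|$. Since $\psi$ is odd, $\inf\psi=-\alpha$ and $0<\alpha\le1/2$.

For each $\eta>0$, the set where $\psi<-\alpha+\eta$ and $\psi'<\eta$ has positive measure. Otherwise, moving left from a point with $\psi<-\alpha+\eta$ would send $\psi$ to $-\infty$. Taking $x'$ from this set in (5) and letting $\eta\to0$ gives
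$$\psi'\le1-(\psi+\alpha)^2\quad\text{almost everywhere}.$$
Since $\psi(0)=0$, comparison with the corresponding differential equation gives $\psi(x)+\alpha\le\tanh(x+\operatorname{artanh}\alpha)$ for $x\ge0$. Thus $V'\le V_\alpha'$ there, and $f/f_\alpha$ is nondecreasing. ∎

The member with the lightest tails is
$$f_{1/2}(x)\propto\frac{e^{-|x|/2}}{3+e^{-2|x|}}.$$
Its denominator lies between 3 and 4. On every range, its normalized density is therefore within a factor $4/3$ of the scale-2 Laplace mechanism of [4].

### 4.3 Arbitrary Constraints with a Logistic Source

A logistic release is less informative than a Laplace release, and all of its tests are analytic. It nevertheless supports normalization on every range. The reason is that both addition and taking reciprocals preserve analytic functions with positive real part.

Let $\mathcal H$ be the set of analytic functions on $S$ that have nonnegative real part and are real on $\mathbb R$.

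**Lemma 4.** *If $h_1,h_2\in\mathcal H$ and $h_1h_2$ is bounded on $\mathbb R$, then $h_1(\mu)h_2(\mu)=\int g(y-\mu)\,m(dy)$ for some nonnegative measure $m$.*

*Proof.* We use the Herglotz representation [7, Ch. I]. A nonnegative harmonic function on the right half-plane, evaluated at a real point $\zeta>0$, equals
$$c\,\zeta+\int_{\mathbb R}\frac{\zeta(1+t^2)}{\zeta^2+t^2}\,\rho(dt),$$
where $c\ge0$ and $\rho$ is a finite nonnegative measure. The map $\zeta=e^{z/2}$ takes $S$ onto that half-plane. Substituting $t^2=e^a$ gives finite nonnegative measures $\rho_j$ on $[-\infty,\infty]$ with
$$h_j(\mu)=\int\kappa_a(\mu)\,\rho_j(da),\qquad \kappa_a(\mu)=\frac{e^{\mu/2}(1+e^a)}{e^\mu+e^a},\qquad\kappa_{\pm\infty}(\mu)=e^{\pm\mu/2}.$$
For $a\ne b$, including infinite values, direct calculation gives
$$\kappa_a(\mu)\kappa_b(\mu)=\frac{G(b-\mu)-G(a-\mu)}{G(b)-G(a)}=\frac{\int_a^bg(y-\mu)\,dy}{G(b)-G(a)}.$$
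For finite $a=b$, the product is $g(a-\mu)/g(a)$. All of these products have the required form.

The two remaining pairs, $a=b=\pm\infty$, give $e^{\pm\mu}$. They have zero mass under $\rho_1\otimes\rho_2$, since $h_1h_2$ is bounded. Integrating over $(a,b)$ proves the claim. ∎

**Lemma 5.** *Let $(P_\mu)_{\mu\in\mathbb R}$ be probability measures on $\mathbb R$. Suppose that each Borel set $A$ has a nonnegative measure $m_A$ with $P_\mu(A)=\int g(y-\mu)\,m_A(dy)$ for all $\mu$. Then one Markov kernel maps $\mu+L$ to $P_\mu$ for all $\mu$.*

*Proof outline.* The measures $m_A$ are unique, hence additive in $A$, and $m_{\mathbb R}$ is Lebesgue measure. Their densities form the kernel. ∎

**Theorem 4.** *Let $q(x,\mu)$ be a Borel score that is $\frac12$-Lipschitz in $\mu$. Let $w$ be any measure on $\mathbb R$ with $0<\int e^{q(x,0)}w(dx)<\infty$. Put $\bar q(x,\mu)=\mathbb E\,q(x,\mu+L)$. Then one Markov kernel maps $\mu+L$, for every $\mu$, to the distribution*
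$$P_\mu(dx)\propto e^{\bar q(x,\mu)}\,w(dx).$$

*Proof.* For a Lipschitz function $U$, the convolution $(U*g)(z)=\int U(t)g(z-t)\,dt$ is analytic on $S$. Integration by parts gives
$$\operatorname{Im}(U*g)(u+iv)=\int U'(t)\operatorname{Im}G(u-t+iv)\,dt=\int\frac{U'(t)\,\sin v}{2(\cosh(u-t)+\cos v)}\,dt. \tag{6}$$
The kernel in (6) has constant sign, and the choice $U(t)=t$ shows that its integral is $v$. Taking $U=q(x,\cdot)$ gives
$$|\operatorname{Im}\bar q(x,u+iv)|\le|v|/2<\pi/2.$$
Hence $e^{\bar q(x,z)}$ has positive real part on $S$.

Moreover, $|\bar q(x,z)-q(x,0)|\le\frac12\int|t|\,|g(z-t)|\,dt$. This bound is locally bounded in $z$ and does not depend on $x$. So for every Borel $A$, the function
$$Z_A(z)=\int_Ae^{\bar q(x,z)}\,w(dx)$$
belongs to $\mathcal H$. The real part of $Z_{\mathbb R}$ is strictly positive, so the normalization factor $1/Z_{\mathbb R}$ also belongs to $\mathcal H$.

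Now $P_\mu(A)=Z_A(\mu)\cdot(1/Z_{\mathbb R}(\mu))$ is a bounded product of two members of $\mathcal H$. Lemmas 4 and 5 complete the proof. ∎

The constant $\frac12$ is the usual calibration of the exponential mechanism at privacy level $\epsilon$, so no budget is lost. Smoothing changes each score by at most $\frac12\mathbb E|L|=\log2$, and each probability by a factor of at most 4. The output space may be any standard Borel space, since such a space embeds in $\mathbb R$.

For location families, smoothing is also necessary.

**Lemma 6.** *If $f=e^{-V}$ is universally derivable from $L$, then $V=U*g$ for a Lipschitz function $U$ whose derivative lies almost everywhere in an interval of length one.*

*Proof outline.* By Lemma 1 and (T3), a ratio of translates of $f$ cannot be negative anywhere in $S$. So $\operatorname{Im}V$ varies by at most $\pi$ on each horizontal line. Its boundary values determine $U'$ through (6). ∎

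**Theorem 5.** *The condition of Lemma 6 is necessary and sufficient for universal derivability from $L$. The hyperbolic secant density $f(x)\propto1/\cosh(x/2)$ satisfies it and dominates every symmetric density that does.*

*Proof.* If $|U'-c|\le\frac12$, apply Theorem 4 with $q(x,\mu)=-U(x-\mu)-c\mu$ and with $w$ equal to Lebesgue measure on $K$. Integrability holds because $U-V$ is bounded. Since $\bar q(x,\mu)=-V(x-\mu)-c\mu$, the resulting distribution is (1).

The choice $U(x)=|x|/2$ gives $V'=G-\frac12=\frac12\tanh(x/2)$, which is the hyperbolic secant.

If $f$ is symmetric, we may replace $U$ by its even part. Then $U'$ is odd and $|U'|\le\frac12$. For $x\ge0$,
$$V'(x)=\int_0^\infty U'(t)\,\big(g(x-t)-g(x+t)\big)\,dt\le\frac{G(x)-G(-x)}2=\frac12\tanh\frac x2,$$
because $g(x-t)\ge g(x+t)$. This proves domination. ∎

The hyperbolic secant is thus obtained by smoothing the log-density of the scale-2 Laplace noise of [4]. Our last result shows that its source is optimal as well.

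**Theorem 6.** *The density $f(x)\propto1/\cosh(x/2)$ is universally derivable from $N$ if and only if $L$ is distributed as $N$ plus an independent variable.*

*Proof.* If $L$ has this form, add the independent variable to the release and apply Theorem 5.

Conversely, apply Lemma 1 with the points $0,R,-R$ and the weights $\delta,\ e^{R/2}/4,\ e^{R/2}/4$. Letting $R\to\infty$ and using (T1) shows that
$$Q_\delta(\mu)=\frac{\delta}{\delta+\cosh^2(\mu/2)}$$
is a test, say $Q_\delta(\mu)=\mathbb E\,\varphi_\delta(\mu+N)$. Then $\int\varphi_\delta=\int Q_\delta$.

Let $M_\delta$ be independent of $N$, with density proportional to $\varphi_\delta$. The density of $M_\delta-N$ is $Q_\delta/\int Q_\delta$, which tends to $g$ in $L^1$ as $\delta\to0$. Hence the variables $M_\delta=(M_\delta-N)+N$ are tight. For a subsequential limit $M$, taken independent of $N$, the variable $M-N$ is logistic. By symmetry, so is $N-M$. ∎

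### 4.4 Summary of Results

Table 2 collects the results. The mean absolute noise is given before truncation, in units of $\Delta/\epsilon$. For comparison, the scale-2 Laplace noise of [4], which requires access to the data, has mean absolute value 2.

**Table 2: Derivable noise for each constraint configuration**

| Configuration | Source | Noise | Mean | Notes |
|---|---|---|---|---|
| Half-line | Laplace | Laplace of scale $\sqrt6$ | 2.449 | Smallest derivable scale |
| Any interval | Logistic or Laplace | Logistic | 1.386 | Random snapping of a logistic release |
| Arbitrary | Laplace | $f_{1/2}$ | 2.094 | Member of the optimal symmetric family $f_\alpha$ |
| Arbitrary | Logistic | Hyperbolic secant | 2.332 | Optimal symmetric noise, from the weakest additive source |

## 5 Conclusions

Although a normalization factor depends on the true response, the normalized distribution can often be sampled without it. On an interval, logistic noise makes normalization a randomized form of snapping. With arbitrary gaps, one Laplace or logistic release still suffices, and we have determined exactly which noise distributions each can provide. A custodian can therefore publish once and leave range adherence to the analyst.

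Two questions remain open. Theorem 2 proves uniqueness of the logistic law only among snapping rules, and we do not know whether another noise is derivable from itself on every interval by a more general rule. Our results also concern a single real statistic, and we have not treated vector queries with coupled constraints.

## Appendix

**Proof of Lemma 2.** Fix $h\ne0$ and put $r(\mu)=f(-\mu)/f(h-\mu)$. By Lemma 1, $r/(r+c)$ is a test for each $c>0$. As $c\to\infty$, the functions $cr/(r+c)$ tend to $r$ locally uniformly. By (T2), $r''\le r$ as distributions. The same argument applies to $1/r$.

It follows that $r$ is locally the sum of a concave function and a quadratic. In particular, it is locally Lipschitz and its derivative has locally bounded variation. Apply the chain rule to
$$D_h(x)=\log r(-x)=V(x+h)-V(x).$$
This gives the inequalities of measures
$$D_h''+(D_h')^2\le1,\qquad -D_h''+(D_h')^2\le1.$$
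Hence $D_h'$ is 1-Lipschitz and bounded by one, and $(D_h')^2+|D_h''|\le1$ almost everywhere.

For a smooth compactly supported probability density $\chi$,
$$V(x)=\int\chi(h)V(x+h)\,dh-\int\chi(h)D_h(x)\,dh.$$
The first term is smooth and the second has a Lipschitz derivative. Thus $V'$ exists and is locally Lipschitz. Fubini's theorem now turns the inequality for $D_h$ into the inequality in (5). That inequality makes $V''$ essentially bounded, so $V'$ is Lipschitz. ∎

**Proof of Lemma 5.** We first prove uniqueness. Suppose that $m,m'$ are nonnegative measures and that $g*m=g*m'$ is bounded. Since $g$ is positive, the masses that $m$ and $m'$ give to unit intervals are uniformly bounded. For continuous compactly supported $\chi$, the function $k=\chi*m-\chi*m'$ is therefore bounded and continuous, and $g*k=0$.

Wiener's theorem [16, Ch. 9] states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$. The transform of $g$ is $\pi t/\sinh(\pi t)$, which has no zeros. Hence $k=0$ for every $\chi$, and $m=m'$.

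By uniqueness, $A\mapsto m_A$ is finitely additive and $m_{\mathbb R}$ is Lebesgue measure. For rational $r$, the measure $m_{(-\infty,r]}$ therefore has a density $\varphi_r$ with values in $[0,1]$. Outside one null set, $\varphi_r(y)$ is nondecreasing in $r$. Its limits as $r\to-\infty$ and $r\to\infty$ are $0$ and $1$ almost everywhere, because $\int\varphi_r\,g=P_0((-\infty,r])$.

Let $T(y,\cdot)$ have distribution function $x\mapsto\inf_{r>x}\varphi_r(y)$, and let it be a fixed distribution on the exceptional null set. Dominated convergence gives
$$\mathbb E\,T(\mu+L,(-\infty,x])=P_\mu((-\infty,x])$$
for all $x$ and $\mu$. ∎

**Proof of Lemma 6.** Take $K=\mathbb R$ and $A=(-\infty,0]$. By (T3), the distribution function of $f$ extends analytically to $S$, and so does $f$. Fix a real $h\ne0$, and consider the meromorphic function $r(z)=f(z)/f(z+h)$ on $S$.

By Lemma 1 and (T3), with $z=-\mu$, the function $r/(r+c)$ has no poles in $S$ for any $c>0$. Thus $r$ takes no negative value. Either $r$ is a positive constant, or its image is open in the Riemann sphere. In both cases $r$ also omits $0$ and $\infty$.

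A zero of $f$ at $z_0$ would then force a zero at $z_0+h$ for every real $h$, which is impossible. Hence $V=-\log f$ extends analytically to $S$, and $V(z+h)-V(z)$ is the principal logarithm of $r(z)$. The harmonic function $\theta=\operatorname{Im}V$ vanishes on $\mathbb R$ and satisfies
$$|\theta(z+h)-\theta(z)|<\pi\qquad(z\in S,\ h\in\mathbb R). \tag{7}$$

By (7), $\theta$ is bounded on each strip $0\le\operatorname{Im}z\le t$ with $1\le t<\pi$. The maximum principle for bounded harmonic functions on that strip gives
$$\left|\theta(z)-\theta(it)\,\frac{\operatorname{Im}z}{t}\right|\le\pi.$$
At $z=i$ this yields $|\theta(it)|\le\pi(\pi+|\theta(i)|)$. Together with (7), it shows that $\theta$ is bounded on the whole strip $0<\operatorname{Im}z<\pi$.

A bounded harmonic function on a strip is the Poisson integral of its almost everywhere boundary limits (see [7, Ch. I], after a conformal map). These limits are zero on $\mathbb R$. Write them as $\pi\beta(t)$ at the points $t+i\pi$. By (7), $\beta$ takes values in an interval of length one almost everywhere. The Poisson formula reads
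$$\theta(u+iv)=\int\frac{\beta(t)\,\sin v}{2(\cosh(u-t)+\cos v)}\,dt.$$
Let $U$ be a primitive of $\beta$. By (6), the analytic function $V-U*g$ has zero imaginary part on this strip, so it is a real constant. Absorbing that constant into $U$ gives $V=U*g$. ∎
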